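# Client-Driven Federated Optimization Under Heavy-Tailed Delays: A Threshold at the 3/2 Moment

Claude

*Autonomous unpublished manuscript*

## Abstract

In client-driven federated learning (FL), clients contact the server at their own pace and cannot be sampled or paused. Iakovidou and Kim showed that their method AREA solves heterogeneous convex Lipschitz problems to error $\mathcal O(t^{-1/2})$ in time $t$, for any number $n$ of clients. They describe their requirement on the delays as a finite mean, while their analysis covers memoryless delays. We determine how far this guarantee extends. For independent delays with unit mean and a bounded moment of order $a\in[1,2]$, the minimax error, in the worst case over $n$, is $\Theta(t^{-\min\{1/2,\,a-1\}})$. The rate $t^{-1/2}$ is therefore attainable if and only if $a\ge 3/2$, and the mean alone guarantees nothing. For $1<a<2$ and $n\gtrsim t^{a-1}$, we also obtain the exact order $t^{-1/2}+(nt^{a-1})^{-1/2}$. The lower bound covers all randomized methods, and its instance does not depend on the realized delays. It hides each descent direction behind masks that cancel only when enough clients report. Two new methods give the matching upper bounds, whereas AREA is polynomially suboptimal for every $a\in(1,2)$.

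## 1 Introduction

Federated learning trains one model on data held by $n$ clients, usually by solving

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only client $i$ can query $f_i$. If the server may sample clients, random delays do little harm. It can pick a client uniformly, wait for one subgradient, take a step and repeat. With delays of unit mean, this solves a convex Lipschitz problem to relative accuracy $\epsilon$ in expected time $\mathcal O(\epsilon^{-2})$, whatever the tails of the delays.

In client-driven, or anarchic, FL [2], the server has no such control. Iakovidou and Kim [1] proposed AREA for this setting and obtained the same $\mathcal O(\epsilon^{-2})$ guarantee, uniformly in $n$. They highlight two features: no client sampling is needed, and the delays may be unbounded with finite mean. Their theorems assume that the identities of successive arrivals are IID, which makes the delays memoryless. This work asks what tail condition is needed once memorylessness is dropped.

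The difficulty comes from long absences. By time $s$, a client has started about $s$ jobs. If a job lasts longer than $s$ with probability $s^{-a}$, then about $ns^{1-a}$ clients are in the middle of such a job. Hence, when $n\gtrsim t^{a-1}$, somebody is absent on every time scale up to $t$.

A hard instance must exploit these absences without knowing who will be absent. We split each descent direction into $n$ masked shares, so that the absence of *any* $m$ clients hides a signal of relative size $\sqrt m/n$. We then chain the directions so that no client can report a share early.

**Contributions.**

- We prove that for $n\gtrsim t^{a-1}$, every randomized method has error $\Omega((nt^{a-1})^{-1/2})$. This holds with exact subgradients, identical and known delay laws, and any number of local queries. If only the means are fixed, four clients force a constant error at any horizon.
- We give two matching methods. PACE has a guarantee on every schedule, needs no information about the delays, and is optimal in the worst case over $n$. IHW uses the delay laws and is optimal for each $n\gtrsim t^{a-1}$.
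- We show that AREA can have error $\Omega(t^{-(a-1)/2})$ for every constant step size.
- For strongly convex and smooth functions with condition number $\kappa$, we show that a constant-factor reduction of the distance to the solution can take time $\Omega(\kappa^{1/(2(a-1))})$.

**Table 1.** Time needed for relative error $\epsilon$ on convex Lipschitz problems, with unit mean delays and one query per job, in the worst case over $n$.

| Reference | Client selection | Delays | Time |
|---|---|---|---|
| SGD (classical) | sampling | finite mean | $\mathcal O(\epsilon^{-2})$ |
| AREA [1] | no sampling | exponential | $\mathcal O(\epsilon^{-2})$ |
| AREA, Thm 10 | no sampling | moment $1<a<2$ | $\Omega(\epsilon^{-2/(a-1)})$ |
| Best method, Cor 9 | no sampling | moment $3/2\le a\le2$ | $\Theta(\epsilon^{-2})$ |
| Best method, Cor 9 | no sampling | moment $1<a<3/2$ | $\Theta(\epsilon^{-1/(a-1)})$ |
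| Any method, Thm 6 | no sampling | finite mean | unbounded |

**Notation:** We write $[n]=\{1,\dots,n\}$, $[z]_+=\max\{z,0\}$, and $\|\cdot\|$ for the Euclidean norm. The constants $c,C>0$, and those implied by $\asymp$, depend only on $a$ and may change between occurrences. They are not optimized.

## 2 Related Work

**Asynchronous FL.** The closest work is [1]. Glasgow and Wootters [3] use the same memoryless arrivals for smooth finite sums. Averaging stale local models also underlies the delay-tolerant method of [4], and MIFA [5] averages stale gradients. Other corrections for uneven participation assume independence across rounds [6, 7]. MindFlayer SGD [8] does treat heavy-tailed computation times, for smooth nonconvex problems, but it aborts and restarts slow jobs. A client-driven server cannot do this.

**Lower bounds.** Known time-complexity lower bounds for heterogeneous objectives [9, 10, 11] fix the workers' speeds in advance, so the instance may depend on who will be slow. Begunov and Tyurin [12] give a lower bound for random times, with homogeneous data, sub-exponential tails and zero-respecting methods. To our knowledge, no earlier work identifies which moment of the delays governs Problem (1).

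**Techniques.** Several of our ingredients are borrowed. Chains split among clients and built from random directions come from [13, 14], and zero-sum masks come from secure aggregation [15]. Our example for $a=1$ is in the spirit of the block-cyclic lower bound of [16]. Smoothing a nonsmooth hard instance follows [17], and the $t^{-1/2}$ lower bound is classical [18, 19]. PACE is an incremental aggregated method [20] with a staleness barrier, as in [21], and its analysis compares iterates with earlier iterates, as in [22]. IHW applies inverse-probability weighting [23].

## 3 PACE and IHW: Asynchronous Methods for Heavy-Tailed Delays

We use the communication pattern of [1]. Client $i$ contacts the server at times $0=t_{i,0}<t_{i,1}<\cdots$, which tend to infinity and which the method cannot influence. At a contact, the client uploads a message and then downloads one. At simultaneous contacts, all uploads come first. The period between consecutive contacts is a *job*, during which the client makes $M$ adaptive oracle queries.

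A *method* is any randomized rule for the messages, the queries and the server's output $\hat x_t$ at time $t$. Memory, computation and message sizes are unrestricted, and queries may lie anywhere in $\mathbb R^d$.

**Assumption 1 (Convex and Lipschitz functions).** Every $f_i$ is convex and $B$-Lipschitz, and $f$ attains its minimum $f^\star$ at a point $x^\star$ with $\|x^\star\|\le R$.

**Assumption 2 (Oracle).** A query by client $i$ at $x$ uses fresh randomness and returns a vector with mean $d_i(x)\in\partial f_i(x)$ and variance at most $\sigma^2$. We set $G^2\triangleq B^2+\sigma^2/M$.

Our first method is Paced Aggregation of Cached Estimates (PACE). Client $i$ caches a vector $g_i$, initially $0$. In each job it averages $M$ oracle answers at the model it received. It uploads the difference between this average and $g_i$, and then overwrites $g_i$. Below, $\Pi$ is the projection onto $\{\|x\|\le R\}$.

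> **Algorithm 1** PACE (server)
>
> **Initialization:** $k=1$, $x_1=0$, $\bar g=0$, and stamps $k_i=0$ for $i\in[n]$.
>
> At time $0$, and at every later instant with a contact:
> 1. For each client $i$ completing a job, add its upload to $\bar g$ with weight $1/n$. Set $k_i$ to the index of the model used in that job.
> 2. **While** $\frac1n\sum_i\sqrt{k-k_i}\le2$: set $x_{k+1}=\Pi(x_k-\eta_k\bar g)$ with $\eta_k=R/(G\sqrt k)$, and increase $k$ by $1$.
> 3. Send $x_k$ to the clients in contact.
>
> **Output:** the average of $x_1,\dots,x_{K(t)}$, where $K(t)$ is the number of steps taken by time $t$.

**Remark 3.** Like AREA, PACE keeps its corrective vectors at the clients. The server stores $\mathcal O(d+n)$ numbers.

Our second method is Inverse-Hazard Weighting (IHW). Slot $k$ is the time interval $[(k-1)w,kw)$. A client is *ready* in a slot if it has at least two contacts in that slot. The constant $w$ and the step size $\eta$ are chosen in Appendix D.

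> **Algorithm 2** IHW
>
> **Server:** Start from $x_1=0$, and send $(k,x_k)$ at every contact in slot $k$. At the end of the slot, set $x_{k+1}=x_k-\eta\hat g_k$, where $\hat g_k$ is the sum of the slot's reports divided by $n$. Output the average of $x_1,\dots,x_K$, where $K=\lfloor t/w\rfloor+1$.
>
> **Client $i$:** After reporting in slot $b$ (initially $b=0$), draw an integer $Z\ge1$ with $\Pr(Z\ge z)=z^{-a}$. Report next in the first slot $k\ge b+Z$ in which the client is ready. At the second contact of that slot, upload $g_{i,k}/p_{i,k}$, where $g_{i,k}$ averages $M$ oracle answers at $x_k$.

Here $p_{i,k}\triangleq\Pr(\chi_{i,k}=1\mid\chi_{i,1},\dots,\chi_{i,k-1})$, where $\chi_{i,k}$ indicates a report by client $i$ in slot $k$. The client can compute it from its own delay law. Conditioning on past reports, rather than past contacts, keeps this probability positive even during a long absence.

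## 4 Theoretical Results

**Assumption 4 (Delays of order $a\in[1,2]$).** The delays $t_{i,l}-t_{i,l-1}$ are independent of each other and of all other randomness. Those of client $i$ are distributed as $T_i$, where $\mathbb E[T_i]=\tau_i$ and $\mathbb E[T_i^a]\le2\tau_i^a$.

For $a=1$, this assumption only fixes the means.

**Example 5.** The Poisson model of [1] satisfies Assumption 4 with $a=2$. If the server aggregates at least as often as the fastest client reports, the convex bound of [1], expressed in wall-clock time, is

$$\mathcal O\Big(GR\sqrt{\tfrac1n\textstyle\sum_i\tau_i/t}\Big).\tag{2}$$

### 4.1 Results for convex and nonsmooth functions

Our main result is the following lower bound, proved in Appendix B. The method may know the delay laws, and the instance is chosen before the delays are drawn.

**Theorem 6.** *Let $t\ge1$, $M\ge1$ and $\sigma=0$. In each case below, there are delay laws satisfying Assumption 4 with all $\tau_i=1$ that have the following property. For every method, some instance satisfying Assumption 1 gives $f(\hat x_t)-f^\star\ge cBR\,\epsilon$ with probability at least $0.9$.*

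*i) $a\in(1,2]$, $n\ge Ct^{a-1}$ and $\epsilon=(nt^{a-1})^{-1/2}$. Here all clients have the same law.*

*ii) $a=1$, $n=4$ and $\epsilon=1$.*

*iii) Any $a$ and $n$, and $\epsilon=(Mt)^{-1/2}$.*

Case iii) is the classical bound, included for completeness. The next two theorems are proved in Appendices C and D.

**Theorem 7.** *Under Assumptions 1 and 2, fix any contact times and any $t>0$. Let $D_{i,1},D_{i,2},\dots$ be the lengths of the pieces into which the contacts of client $i$ cut $[0,t]$. Then, for an absolute constant $C_0$, PACE satisfies*

$$\mathbb E[f(\hat x_t)-f^\star]\le C_0GR\,V,\qquad V\triangleq\frac1n\sum_{i=1}^n\sum_l\Big(\frac{D_{i,l}}t\Big)^{3/2}.$$

*Under Assumption 4, $\ \mathbb E[V]\le\frac8n\sum_i(\tau_i/t)^{\min\{1/2,\,a-1\}}$.*

**Theorem 8.** *Under Assumptions 1, 2 and 4, with $a\in(1,2)$, all $\tau_i=1$ and $t\ge1$, IHW satisfies*

$$\mathbb E[f(\hat x_t)-f^\star]\le CR\Big(\frac B{\sqrt t}+\frac G{\sqrt{nt^{a-1}}}\Big).$$

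To combine these bounds, take $M=1$, $\sigma=0$ and all $\tau_i=1$, and define

$$\mathcal E_a(n,t)\triangleq\sup_{\text{laws}}\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \frac{\mathbb E[f(\hat x_t)-f^\star]}{BR},$$

where the instances may have any dimension.

**Corollary 9.** *For $a\in[1,2]$ and $t\ge1$,*

$$\sup_n\mathcal E_a(n,t)\asymp t^{-\min\{1/2,\,a-1\}}.$$

*For $a\in(1,2)$ and every $n\ge Ct^{a-1}$,*

$$\mathcal E_a(n,t)\asymp t^{-1/2}+(nt^{a-1})^{-1/2}.$$

The first statement follows from Theorems 6 and 7, with $n=\lceil Ct^{a-1}\rceil$ in case i). The second follows from Theorems 6 and 8.

**The threshold.** For $a\ge3/2$, Theorem 7 recovers (2) by Jensen's inequality, without memorylessness and with step sizes that do not involve the delays. For $a<3/2$, no method satisfies (2). The theorems of [1] are not contradicted, but their extension to all delays with finite mean is false.

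**Dependency on $n$.** For $1<a<3/2$, the worst error at time $t$ occurs with about $t^{a-1}$ clients. Larger systems are easier because their absences average out. The lower bound is a finite-horizon statement, and it does not rule out an eventual $t^{-1/2}$ rate for one fixed system.

**Comparison with AREA.** We consider AREA with $M=1$, constant step size $\alpha$ and initial model $0$. The server aggregates after each instant with a contact, and outputs the time average of its model over $[0,t]$. The following result is proved in Appendix E.

**Theorem 10.** *Let $a\in(1,2)$ and $t\ge C$, and take the delay law of Theorem 6 i). For all sufficiently large $n$ and every $\alpha>0$, some instance satisfying Assumption 1, with $\sigma=0$ and $\|x^\star\|=R$, gives AREA an error of at least $cBR\,t^{-(a-1)/2}$ with probability at least $0.9$.*

Thus no moment of order below $2$ suffices for this version of AREA to satisfy (2).

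### 4.2 Results for strongly convex and smooth functions

The construction also applies to the other regime of [1], as we prove in Appendix B. As in [1], $\zeta$ is the largest distance from $x^\star$ to the minimizer of a local function.

**Theorem 11.** *Let $M\ge1$, $\sigma=0$ and $\kappa\ge C$. If $a\in(1,2]$, let $t=c\,\kappa^{1/(2(a-1))}$. If $a=1$, let $t\ge1$ be arbitrary. There are $n\le C\sqrt\kappa$ and delay laws satisfying Assumption 4 with all $\tau_i=1$ that have the following property. For every method, there are $1$-strongly convex, $\kappa$-smooth functions $f_i$, with $x^\star\ne0$ and $\zeta\le5\|x^\star\|$, such that*

$$\Pr\big(\|\hat x_t-x^\star\|\ge\|x^\star\|/4\big)\ge0.9 .$$

**Comparison with existing methods.** For $M=1$, the initial error in the analysis of [1] decays on a time scale of $\mathcal O(\kappa)$ mean delays. Theorem 11 excludes this time scale for $a<3/2$. It excludes the accelerated time scale $\mathcal O(\sqrt\kappa)$ for every $a<2$.

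## 5 Conclusion

With client sampling, a finite mean delay suffices for the $t^{-1/2}$ rate. Without sampling, this rate holds uniformly in the number of clients exactly when the bounded moment has order at least $3/2$. We have not determined $\mathcal E_a(n,t)$ for each individual $n\ll t^{a-1}$ when $a<3/2$, or whether the rate of IHW is attainable with unknown laws. We also give no upper bound matching Theorem 11.

## A Renewal estimates

Consider one client whose delay $T$ has mean $1$. Let $U(s)$ be its expected number of contacts in $[0,s]$. Let $W(s)$ be the wait from time $s$ until its first contact at or after $s$.

**Lemma 12.** *We have $U(s)\ge\max\{1,s\}$. If $\mathbb E[T^a]\le2$ with $a>1$, then $U(s)\le4s$ whenever $s^{a-1}\ge4$, and for all $s\ge0$ and $y\ge1$,*

$$\Pr(W(s)\ge y)\le C\min\{(1+s)y^{-a},\ y^{1-a}\}.$$

*Proof.* There is a contact at time $0$, and the delays started in $[0,s]$ sum to more than $s$. After truncation at $s$, they sum to at most $2s$. Wald's identity gives $U(s)\ge s$ and $U(s)\,\mathbb E[\min\{T,s\}]\le2s$. Since $\mathbb E[\min\{T,s\}]\ge1-2s^{1-a}$, the upper bound on $U$ follows. In particular, $U(s)\le C(1+s)$ for all $s$.

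The event $W(s)\ge y$ requires a contact at some $s'<s$ followed by a delay of at least $y+s-s'$. By Markov's inequality, its probability is at most $2U(s)y^{-a}$. Each unit interval contains at most $U(1)$ contacts in expectation, so the probability is also at most $2U(1)\sum_{l\ge0}(y+l)^{-a}$. ∎

## B Proof of Theorems 6 and 11

### B.1 Masked shares

We first bound what an incomplete set of shares reveals.

**Lemma 13.** *Let $v,\xi_1,\dots,\xi_n$ be IID $\mathcal N(0,I/d)$, let $\bar\xi$ be the average of the $\xi_i$, and set $u_i=v+(\xi_i-\bar\xi)/\beta$. Suppose a nonempty set $O\subset[n]$ omits at least $m>0$ indices. Then $v=\hat v+v^\perp$, where $\hat v$ is a function of $(u_i)_{i\in O}$ and $v^\perp$ is independent of $(u_i)_{i\in O}$. Moreover, $\hat v\sim\mathcal N(0,\theta I/d)$ and $v^\perp\sim\mathcal N(0,(1-\theta)I/d)$, with $\theta\le n^2\beta^2/m$.*

*Proof.* Consider one coordinate, multiplied by $\sqrt d$. Then

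$$\operatorname{Cov}(v,u_i)=1,\qquad\operatorname{Cov}(u_i,u_{i'})=1+(\mathbf 1_{i=i'}-1/n)/\beta^2.$$

Put $\lambda=|O|+(n-|O|)/(n\beta^2)$ and $\hat v=\lambda^{-1}\sum_{i\in O}u_i$. For $i\in O$ we get $\operatorname{Cov}(\hat v,u_i)=1$. Hence $v-\hat v$ is uncorrelated with these shares, and by joint Gaussianity it is independent of them. Finally, $\theta=|O|/\lambda\le n^2\beta^2/m$. ∎

### B.2 The masked chain

Fix times $0=s_0<s_1<\dots<s_N$. Let $S_j$ be the set of clients with no contact in $(s_{j-1},s_j]$. Given numbers $m_1,\dots,m_N\in[1,n]$, define

$$r_j\triangleq2^{j-N-3},\qquad\beta_j\triangleq\frac{r_j^2\sqrt{m_j}}{16n},\qquad\Lambda\triangleq32n\sum_{j=1}^N\frac1{r_j^4\sqrt{m_j}}.$$

**Lemma 14.** *Suppose that with probability at least $0.95$, $|S_j|\ge m_j+1$ for all $j$. For every method and every $t\le s_N$, each of the following holds with probability at least $0.9$ on some fixed instance with $\sigma=0$.*

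1. *$f(\hat x_t)-f^\star\ge BR/(12\Lambda)$, on an instance satisfying Assumption 1.*
2. *$\|\hat x_t-x^\star\|\ge\|x^\star\|/4>0$, on a $1$-strongly convex, $(1+120\Lambda^2)$-smooth instance with $\zeta\le5\|x^\star\|$.*

*Proof.* **Construction.** For each level $j\in[N]$, independently draw $v_j$ and shares $u_{1j},\dots,u_{nj}$ as in Lemma 13, with $\beta=\beta_j$. The shares of level $j$ average exactly to $v_j$. Define

$$\ell_{i1}(x)=1-\frac{\langle u_{i1},x\rangle}{r_1},\qquad\ell_{ij}(x)=\frac{\langle v_{j-1},x\rangle}{r_{j-1}}-\frac{\langle u_{ij},x\rangle}{r_j}-r_{j-1}\quad(j\ge2),$$

$$F_i^j(x)=\max\Big\{\sum_{l\le j}[\ell_{il}(x)]_+,\ \ 3\Lambda(\|x\|-1)\Big\},\qquad F_i=F_i^N,\qquad F=\frac1n\sum_iF_i.$$

We let $d\to\infty$ with all other parameters fixed, and write $o(1)$ for terms that vanish in probability.

Let $x^\circ=\sum_jr_jv_j$. Both $\langle v_j,x^\circ\rangle$ and $\langle u_{ij},x^\circ\rangle$ equal $r_j+o(1)$, and $\|x^\circ\|^2\le1/48+o(1)$. Also, $\|\nabla\ell_{ij}\|\le(3+1/\beta_j+o(1))/r_j$ and $\beta_j\le1/1024$. Hence, with probability tending to one, for all $i$ and $j$,

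$$\|\nabla\ell_{ij}\|\le\frac2{\beta_jr_j}\le r_j\Lambda,\qquad\|v_N\|\le1.01,\qquad\|x^\circ\|^2\le\frac1{40},\qquad F_i(x^\circ)\le\frac1{100}.\tag{3}$$

Under (3), each $F_i^j$ is convex, nonnegative and $3\Lambda$-Lipschitz. The sum inside the maximum is at most $1+\Lambda\|x\|$, so

$$F_i^j(x)=3\Lambda(\|x\|-1)\quad\text{for }\|x\|\ge2.\tag{4}$$

Using $[z]_+\ge z$, averaging over $i$ and telescoping over $j$ gives

$$F(x)\ge1-\sum_{j<N}r_j-\frac{\langle v_N,x\rangle}{r_N}\ge\frac78-8\langle v_N,x\rangle.\tag{5}$$

For claim 1, the oracle returns the minimum-norm subgradient of $F_i$. For claim 2, it returns the gradient of

$$f_i(x)=\min_y\big\{F_i(y)+60\Lambda^2\|y-x\|^2\big\}+\tfrac12\|x\|^2.\tag{6}$$

For any $3\Lambda$-Lipschitz convex function in place of $F_i$, the minimizer in (6) lies within distance $1/(40\Lambda)$ of $x$. Both oracles therefore depend only on the values of that function on the ball of this radius around $x$.

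**A truncated run.** Fix the method's random seed and a schedule with $|S_j|\ge m_j+1$ for all $j$. A job has *phase* $j$ if it starts in $(s_{j-1},s_j]$, and jobs started at time $0$ have phase $1$. In the *truncated run*, the oracle uses $F_i^j$ in place of $F_i$ throughout each job of phase $j$.

Consider a query $x$ made by client $i$ in a job of phase $j$, and put $O=([n]\setminus S_j)\cup\{i\}$. The query depends only on earlier answers in the same job and on jobs completed by time $s_j$. A job that a client in $S_j$ completes by $s_j$ was already complete at $s_{j-1}$, so its phase is less than $j$. For $j=1$ there is no such job.

The function $F_{i'}^j$ involves only $u_{i'j}$ and vectors of lower levels. By induction over the queries, $x$ is therefore a function of the levels below $j$ and of $(u_{i'j})_{i'\in O}$. The same holds for the output $\hat x_t$, with $j=N$ and any $i$.

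The set $O$ omits at least $m_j$ clients. Lemma 13 gives $v_j=\hat v_j+v_j^\perp$ with $\|\hat v_j\|\le r_j^2/16+o(1)$. The vector $v_j^\perp$ and all vectors of levels above $j$ are independent of $x$. They are centered Gaussians with covariance of order $I/d$. Hence, on the event $\|x\|\le3$,

$$\langle v_j,x\rangle\le\tfrac3{16}r_j^2+o(1),\qquad\langle v_l,x\rangle=o(1),\quad\langle u_{il},x\rangle=o(1)\quad(l>j).\tag{7}$$

**The two runs coincide.** The number of queries does not depend on $d$. By (7), with probability tending to one, every query of phase $j$ with $\|x\|\le3$ satisfies

$$\ell_{il}(x)\le-r_{l-1}/2=-r_l/4\qquad\text{for all }l>j.$$

By (3), these affine functions stay negative on the ball of radius $1/(40\Lambda)$ around $x$. Thus $F_i^j=F_i$ on that ball. If $\|x\|>3$, the same conclusion follows from (4).

By induction over the queries, the true run equals the truncated run. Applying (7) to the output shows that, with probability tending to one,

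$$\|\hat x_t\|>3\qquad\text{or}\qquad\langle v_N,\hat x_t\rangle\le r_N^2/4=1/256.\tag{8}$$

Now average over the schedule and the seed. By dominated convergence, (3) and (8) hold together with probability above $0.9$ when $d$ is large. The vectors are independent of the schedule and the seed. We can therefore fix vectors satisfying (3) for which (8) has probability at least $0.9$.

**Claim 1.** By (4), (5) and (8), $F(\hat x_t)\ge27/32$, whereas $\min F\le1/100$. By (4), the minimizers of $F$ have norm at most $2$. The rescaled functions $\frac{BR}{6\Lambda}F_i(2x/R)$ satisfy Assumption 1 and give the claim, since the argument applies equally to the rescaled method.

**Claim 2.** The first term of (6) is a Moreau envelope. It is convex, nonnegative and $120\Lambda^2$-smooth, and lies between $F_i-3/80$ and $F_i$. By (3), $f_i(x^\circ)\le1/40$. So the minimizers of $f$ and of each $f_i$ have norm at most $1/4$, and $\zeta\le1/2$.

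Moreover, $F(x^\star)\le1/40+3/80=1/16$. Then (5) gives $\langle v_N,x^\star\rangle\ge13/128$, so $\|x^\star\|\ge1/10$. Together with (8), it also gives $\|\hat x_t-x^\star\|\ge1/16\ge\|x^\star\|/4$. ∎

### B.3 The delay law

Let $a\in(1,2]$ and $t\ge1$. Let $Q$ be the least integer with $Q^{a-1}\ge2048$, and let $N$ be the least integer with $Q^N\ge2t$. Define $Y=2Q^j$ with probability $q_j\triangleq r_jQ^{-aj}$ for $j\in[N]$, and $Y=1$ otherwise.

We have $\mathbb E[Y^a]\le1+4\sum_jr_j\le2$, so $\delta\triangleq1/\mathbb E[Y]\in[1/2,1]$. Give every client the delay law of $T=\delta Y$, which satisfies Assumption 4 with mean $1$. Set

$$s_j=\delta Q^j\ \ (j\ge1),\qquad\pi\triangleq\frac{Q^{-(a-1)N}}{16Q}\asymp t^{1-a},\qquad m_j\triangleq\frac{n\pi}4\,1024^{N-j}.$$

Note that $s_N\ge t$.

**Lemma 15.** *If $n\pi\ge100$, then $m_j\in[1,n]$ and $\Lambda\le2^{19}\sqrt{n/\pi}$. With probability at least $0.95$, $|S_j|\ge2m_j$ for all $j$.*

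*Proof.* A client belongs to $S_j$ if one of its contacts in $[0,s_{j-1}]$ is followed by a delay of $2s_j$. These events are disjoint for different contacts. By Lemma 12,

$$\Pr(i\in S_j)\ge U(s_{j-1})q_j\ge\tfrac12Q^{j-1}q_j=\pi\,(Q^{a-1}/2)^{N-j}\ge4m_j/n.$$

In particular, $25\le m_j\le n/4$. The variable $|S_j|$ is binomial with mean at least $4m_j$. Chebyshev's inequality gives $\Pr(|S_j|<2m_j)\le1/m_j$, and $\sum_j1/m_j<0.05$. Finally, substituting $r_j$ and $m_j$ gives $\Lambda=2^{18}\sqrt{n/\pi}\sum_j2^{j-N}$. ∎

The same computation applies to the Pareto law with index $a$ and mean $1$. There one takes $s_j=Q^j$, uses $\Pr(T>s_j)$ in place of $q_j$, and changes $\pi$ by a constant factor. The conclusion of Theorem 6 i) thus also holds at every horizon for this single law.

### B.4 Completing the proofs

*Proof of Theorem 6.* Case i) follows from Lemmas 14 and 15.

For case ii), let clients 3 and 4 have delay exactly $1$. Let clients 1 and 2 have delay $2t$ with probability $q$, and $1/(400t)$ otherwise. Choose $q$ to make the mean $1$, so that $q\ge1/(4t)$.

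For each of clients 1 and 2, the first long job starts at an expected time of at most $1/100$. With probability at least $0.96$, both long jobs start by time $1/2$. Take $N=2$, $s_1=1/2$, $s_2=t$ and $m_1=m_2=1$. On this event, $S_1\supseteq\{3,4\}$ and $S_2\supseteq\{1,2\}$. Lemma 14 applies with $\Lambda$ an absolute constant.

For case iii), let all delays equal $1$. Set $N=M\lfloor t\rfloor+1$ and $\Lambda=3\sqrt N$, draw $v_1,\dots,v_N$ as before, and give every client

$$F(x)=\max\Big\{0,\ \max_{l\le N}\big(2-l/N-2\sqrt N\langle v_l,x\rangle\big),\ 3\Lambda(\|x\|-1)\Big\}.$$

With probability tending to one, $F$ is $3\Lambda$-Lipschitz and satisfies (4). In the truncated run, answer each client's $j$-th query using only the pieces $l\le j$, and treat the output as query $N$.

Query $j$ is then independent of $v_j,\dots,v_N$. If its norm is at most $3$, every later piece lies below piece $j$ by at least $1/N-o(1)$. As in Lemma 14, the runs coincide with probability tending to one, and $F(\hat x_t)\ge1-o(1)$. Since $F(N^{-1/2}\sum_lv_l)=o(1)$, the same rescaling gives an error of at least $BR/(12\Lambda)$. ∎

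*Proof of Theorem 11.* For $a>1$, take $n=\lceil100/\pi\rceil$ in Lemma 15. Both $n$ and $\Lambda$ are then at most $Ct^{a-1}$. Choosing $c$ small in the definition of $t$ gives $1+120\Lambda^2\le\kappa$, and $t\ge1$ for large $\kappa$. Claim 2 of Lemma 14 applies. For $a=1$, use the laws of case ii). ∎

## C Proof of Theorem 7

Fix the contact times. The number of steps and the stamps used in each step are then deterministic. We first bound the error in terms of the number of steps.

**Lemma 16.** *After $K$ steps of PACE, $\mathbb E[f(\frac1K\sum_{k\le K}x_k)-f^\star]\le C_1GR/\sqrt K$ for an absolute constant $C_1$.*

*Proof.* Let $\Delta_k=\mathbb E[f(x_k)-f^\star]$. At step $k$, call client $i$ *fresh* if its age $A=k-k_i$ is at most $k/4$. For a fresh client, define

$$\omega_{i,k}=\max_{k_i\le l\le k}\big(\mathbb E\|x_k-x_l\|^2\big)^{1/2}.$$

By the pacing rule, the fraction of clients that are not fresh is at most $4/\sqrt k$.

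**One step.** Let $z\in\{x^\star,x_1,\dots,x_k\}$, and let $g_i$ be the last estimate that client $i$ delivered before step $k$. We bound

$$\mathbb E[f_i(x_k)-f_i(z)-\langle g_i,x_k-z\rangle].$$

For every client, this quantity is at most $4GR$. For a fresh client, write $g_i=d_i(x_{k_i})+\nu_i$. Convexity and Lipschitz continuity give

$$f_i(x_k)-f_i(z)-\langle d_i(x_{k_i}),x_k-z\rangle\le2B\|x_k-x_{k_i}\|.$$

If $z=x_l$ with $l\ge k_i$, then $|\mathbb E\langle\nu_i,x_k-z\rangle|\le G\omega_{i,k}$ by Cauchy–Schwarz. Otherwise $z$ was determined before the job began, so $\mathbb E\langle\nu_i,x_{k_i}-z\rangle=0$ and the same bound holds. A fresh client therefore contributes at most $3G\omega_{i,k}$.

The projection is nonexpansive and $\mathbb E\|\bar g\|^2\le G^2$. It follows that

$$\mathbb E\|x_{k+1}-z\|^2\le\mathbb E\|x_k-z\|^2-2\eta_k\mathbb E[f(x_k)-f(z)]+2\eta_ke_k,\tag{9}$$

where

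$$e_k\triangleq\frac{17GR}{\sqrt k}+\frac{3G}n\sum_{i\text{ fresh}}\omega_{i,k}.$$

Let $E=\sum_{k\le K}e_k$, so that $E\ge17GR\sqrt K$. Take $z=x^\star$ in (9), divide by $2\eta_k$ and sum over $k$. This gives

$$\sum_{k\le K}\Delta_k\le2GR\sqrt K+E\le2E.\tag{10}$$

**Displacement.** Define $H_1=0$ and, for $k\ge2$,

$$H_k=\max_{1\le b<k}\ \frac1b\sum_{l=k-b}^{k-1}(\Delta_l+e_l).$$

Consider a fresh client of age $A\ge1$. Choose $j\in\{k-2A+1,\dots,k-A\}$ minimizing $\Delta_j$, and note that $j>k/2$. Summing (9) with $z=x_j$ gives, for $j\le j'\le k$,

$$\mathbb E\|x_{j'}-x_j\|^2\le2\eta_j\sum_{l=j}^{k-1}(\Delta_j+e_l)\le4\eta_j\sum_{l=k-2A}^{k-1}(\Delta_l+e_l)\le8\sqrt2\,\eta_kAH_k.$$

By the triangle inequality, $\omega_{i,k}\le7\sqrt{\eta_kAH_k}$, which also holds for $A=0$. The pacing rule now yields

$$e_k\le17GR/\sqrt k+42G\sqrt{\eta_kH_k}.\tag{11}$$

**Summation.** We claim that for $\lambda>0$, at most $3E/\lambda$ indices $k\le K$ have $H_k\ge\lambda$. This is the one-sided maximal inequality. To prove it, take the largest such $k$ and its maximizing window of length $b$. Discard the $b$ indices $k-b+1,\dots,k$, and repeat. The selected windows are disjoint, each has sum at least $\lambda b$, and by (10) their total is at most $3E$.

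Hence the $j$-th largest of $H_1,\dots,H_K$ is at most $3E/j$. Since $\eta_k$ decreases, the rearrangement inequality gives

$$\sum_{k\le K}\sqrt{\eta_kH_k}\le\sqrt{3ER/G}\sum_{j\le K}j^{-3/4}\le4K^{1/4}\sqrt{3ER/G}.$$

Summing (11), we obtain $E\le34GR\sqrt K+168\big(3E\cdot GR\sqrt K\big)^{1/2}$. Thus $E$ is at most an absolute constant times $GR\sqrt K$. Inequality (10) and convexity finish the proof. ∎

Next we count the steps that the pacing rule allows.

**Lemma 17.** $K(t)\ge1/(32V^2)$.

*Proof.* Let $b_i(s)$ be the start time of the last job that client $i$ completed by time $s$, or $0$ if there is none. Put

$$\rho(s)=\frac1n\sum_i\sqrt{s-b_i(s)},\qquad\bar\rho=\frac2t\int_0^t\rho(s)\,ds,\qquad\psi(s)=\frac1{\bar\rho^2}\int_0^s\mathbf 1_{\rho(s')\le\bar\rho}\,ds'.$$

We claim that $K(s)\ge\psi(s)$ for all $s$. Otherwise, let $s^*$ be the infimum of the times at which this fails. Since $\psi$ is continuous and $K$ is nondecreasing, $K\ge\psi$ on $[0,s^*]$. Just to the right of $s^*$ there is no contact, so $K$ is constant and $\rho$ is increasing there. For $\psi$ to overtake $K$, we must have $\psi(s^*)=K(s^*)$ and $\rho(s^*)\le\bar\rho$.

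At time $s^*$, a client that has completed a job has stamp $K(b_i(s^*))+1$. Every other client has stamp $0=\psi(0)$. In both cases, $k_i\ge\psi(b_i(s^*))$. For $k=K(s^*)+1$, it follows that

$$k-k_i\le1+\frac{s^*-b_i(s^*)}{\bar\rho^2},\qquad\text{so}\qquad\frac1n\sum_i\sqrt{k-k_i}\le1+\frac{\rho(s^*)}{\bar\rho}\le2.$$

The server would already have taken step $k$, a contradiction.

By Markov's inequality, $\psi(t)\ge t/(2\bar\rho^2)$. Setting $D_{i,0}=0$ and using Hölder's inequality,

$$\int_0^t\sqrt{s-b_i(s)}\,ds\le\sum_lD_{i,l}\sqrt{D_{i,l}+D_{i,l-1}}\le2\sum_lD_{i,l}^{3/2}.$$

Hence $\bar\rho\le4\sqrt t\,V$, which proves the lemma. ∎

*Proof of Theorem 7.* The first claim combines Lemmas 16 and 17.

For the second claim, we may assume $a\le3/2$, because Assumption 4 passes to lower orders by Jensen's inequality. Consider one client, and rescale time so that $\tau_i=1$. Its sum $V_i=\sum_l(D_{i,l}/t)^{3/2}$ is at most $1$, which settles the case $t^{a-1}<4$. Otherwise, Wald's identity and Lemma 12 give

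$$\mathbb E[V_i]\le U(t)\,\mathbb E\big[\min\{T_i/t,1\}^{3/2}\big]\le4t\cdot2t^{-a}.\qquad∎$$

## D Proof of Theorem 8

Choose $y\ge2$, depending only on $a$, such that $\Pr(W(s)\ge y)+\Pr(T_i\ge y)\le1/2$ for all $s$. This is possible by Lemma 12. Set $w=2y+1$. A contact process started at or before the beginning of a slot is then ready in that slot with probability at least $1/2$.

**Lemma 18.** *We have $p_{i,k}>0$ and $\mathbb E[1/p_{i,k}]\le Ck^{2-a}$.*

*Proof.* Fix a client and a history $h=(\chi_{i,1},\dots,\chi_{i,b})$ of positive probability that ends with a report. For $b=0$, let $h$ be the empty history. Let $b+\Gamma$ be the slot of the next report. We show that for every integer $g\ge1$,

$$\Pr(\Gamma=g\mid h)\ge cg^{-1-a},\qquad\Pr(\Gamma\ge g\mid h)\le Cg^{-a}.\tag{12}$$

The history is determined at the second contact of slot $b$, or at time $0$ if $b=0$. The contact process restarts at this stopping time, and the next $Z$ is independent. The first bound follows because $\Gamma=g$ whenever $Z=g$ and the client is ready in slot $b+g$.

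For the second bound, let $W$ be the wait from the beginning of slot $b+Z$ until a contact. This slot begins at most $Zw$ after the restart, and $\mathbb E[Z]\le C$. Lemma 12 therefore gives $\Pr(W\ge z\mid h)\le Cz^{-a}$ for $z\ge1$.

From that contact on, group the delays into consecutive pairs, and stop at the first pair in which both are at most $2$. Let $X$ be the total length of the pairs used. Each pair succeeds with probability at least $1/4$, so Minkowski's inequality gives

$$(\mathbb E[X^a\mid h])^{1/a}\le4\sum_{l\ge0}(3/4)^{l/a}\le C.$$

The three contacts of the successful pair span at most $4<w$, so two of them share a slot. Hence $\Gamma\le Z+(W+X)/w$, and (12) follows.

Suppose the last report before slot $k$ was in slot $b=k-g$, with history $h$. This event has probability $\Pr(h)\Pr(\Gamma\ge g\mid h)$, and on it

$$p_{i,k}=\frac{\Pr(\Gamma=g\mid h)}{\Pr(\Gamma\ge g\mid h)}>0.$$

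For each $b$, the probabilities $\Pr(h)$ sum to at most $1$. Therefore

$$\mathbb E\Big[\frac1{p_{i,k}}\Big]=\sum_{g=1}^k\sum_h\Pr(h)\frac{\Pr(\Gamma\ge g\mid h)^2}{\Pr(\Gamma=g\mid h)}\le C\sum_{g=1}^kg^{1-a}\le Ck^{2-a}.\qquad∎$$

*Proof of Theorem 8.* Index the oracle randomness used in reports by client and slot. Let $\mathcal F_{k-1}$ be generated by this randomness and by all indicators $\chi_{i,l}$, for the slots $l<k$. Then $x_k$ is $\mathcal F_{k-1}$-measurable.

The report processes of different clients are independent of each other and of the oracle. Given $\mathcal F_{k-1}$, the indicators $\chi_{i,k}$ are thus independent with means $p_{i,k}$. Consequently, $\mathbb E[\hat g_k\mid\mathcal F_{k-1}]\in\partial f(x_k)$. For $k\le K$, Lemma 18 gives

$$\mathbb E\|\hat g_k\|^2\le B^2+\frac{G^2}{n^2}\sum_i\mathbb E\Big[\frac1{p_{i,k}}\Big]\le B^2+\frac{CG^2K^{2-a}}n\triangleq\hat G^2.$$

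Expanding $\|x_{k+1}-x^\star\|^2$ and telescoping bounds the error by $R^2/(2\eta K)+\eta\hat G^2/2$. Choose $\eta=R/(\hat G\sqrt K)$ and use $K\asymp t$. ∎

## E Proof of Theorem 10

We use identical local functions, and write $\Phi$ for one subgradient step of size $\alpha$. After each aggregation, AREA's server model is $\frac1n\sum_iy_i$. Here $y_i=0$ until client $i$ completes a job. Afterwards, $y_i$ is $\Phi$ applied to the model that started its last completed job. We use the notation of Appendix B.3.

**Small steps: $\alpha\le\sqrt\pi R/B$.** Take $f_i(x)=\gamma|x-R|$ on $\mathbb R$, with $\gamma=B\sqrt\pi/6$. Let $X_j$ be the largest absolute value of the server model during $[0,s_j]$, so that $X_0=0$.

Up to time $s_j$, every client has $|y_i|\le X_j+\alpha\gamma$. Clients in $S_j$ have $|y_i|\le X_{j-1}+\alpha\gamma$. Averaging over the clients and rearranging gives

$$X_j\le X_{j-1}+\alpha\gamma\,n/|S_j|.$$

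By Lemma 15, with probability at least $0.95$, $X_N\le3\alpha\gamma/\pi\le R/2$. The error is then at least $\gamma R/2=BR\sqrt\pi/12$.

**Large steps: $\alpha>\sqrt\pi R/B$.** On $\mathbb R^2$, take

$$f_i(x,x')=\tfrac B2\max\{x,-x/10\}+\tfrac B2|x'-R|,$$

with the oracle returning slope $B/2$ in the first coordinate at $x=0$. The coordinates evolve separately, and we measure the first in units of $\alpha B/2$. Then $\Phi(x)=x-1$ for $x\ge0$, and $\Phi(x)=x+0.1$ for $x<0$. All models stay in $[-1,0.1]$, and on this interval

$$\Phi(x)^2-x^2\ge0.2x+0.01.$$

Let $x_k$ be the server model after the aggregation at time $k\delta$, with $x_{-1}=x_0=0$. AREA replies to a client before aggregating. So a client with contacts at both $(k-1)\delta$ and $k\delta$ has $y_i=\Phi(x_{k-2})$ at time $k\delta$.

Any other client is in a long job during this interval, which has probability at most $\sum_j2Q^jq_j<1/8000$. Let $J=\lfloor t/\delta\rfloor$. For large $n$, with probability at least $0.95$, the fraction of such clients is at most $0.001$ for every $k\le J+1$. On this event, $|x_k-\Phi(x_{k-2})|\le0.0011$, and hence

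$$x_k^2-x_{k-2}^2\ge0.2x_{k-2}+0.0078.$$

Summing over $2\le k\le J+1$ gives $\sum_{k=0}^{J-1}x_k\le10-0.039J$. For $t\ge C$, the time average is therefore at most $-0.03$. In the original units, the error is at least $\alpha B^2/1400\ge BR\sqrt\pi/1400$.

In both cases, $\sqrt\pi\asymp t^{-(a-1)/2}$ gives the theorem. ∎
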